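# Quantum Speedup for Hypergraph Cuts beyond Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Known quantum algorithms approximate minimum cuts in weighted graphs and hypergraphs by first building an $\varepsilon$-sparsifier, which requires $\widetilde\Omega(\sqrt{mn}/\varepsilon)$ queries. We show that this cost can be avoided. For a weighted hypergraph with $n$ vertices, $m$ hyperedges and arbitrary rank, we find a $(1+\varepsilon)$-approximate mincut or $s$-$t$ mincut with $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries, and we prove matching lower bounds for both problems. The quadratic gain in the precision is new even for graphs. The same number of queries suffices to minimize the hypergraph energy or total variation plus any known convex function. Our bounds count queries, and we claim no improvement in running time.

## 1 Introduction

A common way to solve a cut problem on a dense graph is to sparsify the graph and then solve the smaller instance. An $\varepsilon$-sparsifier preserves every cut within a factor $1\pm\varepsilon$, so one construction serves many tasks. The recipe extends to hypergraphs, whose cuts, energy and total variation are standard objectives in clustering and semi-supervised learning (Hein et al., 2013).

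Quantum algorithms follow the same recipe. Apers and de Wolf (2022) sparsify a graph in time $\widetilde O(\sqrt{mn}/\varepsilon)$ and prove a matching query lower bound. Liu, Gao, Ji and Ying (2025) extend the algorithm to hypergraphs and apply it to mincut and $s$-$t$ mincut. These applications inherit the cost of approximating all cuts, although they output only one. This suggests a question:

> *Is finding a near-minimum cut of a hypergraph as hard, for a quantum algorithm, as sparsifying it?*

We answer it negatively by determining the query complexity of both cut problems: it is $\widetilde\Theta(\min\{m,\sqrt{mn/\varepsilon}\})$. Sparsification stops being sublinear at $\varepsilon\approx\sqrt{n/m}$, whereas finding a cut stays sublinear down to $\varepsilon\approx n/m$.

**Hypergraph Cuts.** The value of a cut is the total weight of the hyperedges that meet both sides. The mincut problem minimizes this value over nontrivial bipartitions, and the $s$-$t$ mincut problem over those separating two given vertices. Table 1 compares the bounds.

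*Table 1. Quantum queries for $(1+\varepsilon)$-approximate mincut and $s$-$t$ mincut.*

| Reference | Weighted input | Bound |
|---|---|---|
| Apers and de Wolf (2022) | graphs | $\widetilde O(\sqrt{mn}/\varepsilon)$ |
| Liu et al. (2025) | rank $r$ | $\widetilde O(r\sqrt{mnr}+r\sqrt{mn}/\varepsilon)$ † |
| This work | any rank | $\widetilde O(\sqrt{mn/\varepsilon})$ |
| This work | already graphs | $\Omega(\min\{m,\sqrt{mn/\varepsilon}\})$ |

† This is their time bound for sparsification, so the factors of $r$ partly pay for arithmetic. Our essential gain is in $\varepsilon$.

**Main Results.** We use the hyperedge oracle of Liu et al. (2025).

**Theorem 1.1** (Informal version of Corollaries 5.3 and 5.4 and Theorem 5.5). *A $(1+\varepsilon)$-approximate mincut or $s$-$t$ mincut of a weighted hypergraph can be found with high probability using $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries. Both problems require $\Omega(\min\{m,\sqrt{mn/\varepsilon}\})$ queries.*

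The upper bound comes from a general minimization algorithm.

**Theorem 1.2** (Informal version of Theorem 4.1). *Let $N_H$ be the energy or the total variation of $H$, and let $\psi$ be a known convex function on a convex subset of $[-1,1]^V$. With $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries, one can minimize $\psi+N_H$ up to error $\varepsilon N_H(y^*)$ plus an inverse polynomial, where $y^*$ is a minimizer.*

**Techniques.** We write the convex contribution of each hyperedge as an affine *tangent* plus a nonnegative *residual*. For cuts, the tangents form a flow that need not be conserved, and the residuals describe the residual network. The tangents add up to one affine function, which quantum mean estimation learns with $\widetilde O(\sqrt{mn/\varepsilon})$ queries.

The residuals are sampled by hyperedge leverage scores. We require only a one-sided guarantee: a constant multiple of the sampled residual should dominate the true residual, up to a small slack. For this, $\widetilde O(n/\varepsilon)$ hyperedges suffice. The two parts give an explicit convex *upper model* of the objective, which is accurate wherever the residual is small.

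The main difficulty is to make the residual small at the unknown minimizer. Minimizing the model gives better tangents only for the sampled hyperedges. A rule fitted to them may overfit, because the optimal cut may contain only about $1/\varepsilon$ of them. We instead give each hyperedge the tangent that it *would receive if it were added to the sample*. An exact identity then shows that the expected residual at the minimizer decreases geometrically. The new tangents are never stored, since each can be computed in superposition from a query to its own hyperedge.

Finally, we use the minimization algorithm to find *stable* cuts, which can be uncrossed with little loss. This reduces mincut to polylogarithmically many calls.

**Related Works.** Exact quantum algorithms are known for mincut in graphs of bounded weight ratio (Apers and Lee, 2021) and for $s$-$t$ mincut with small weights (Apers et al., 2021). Lu et al. (2026) show that exact $s$-$t$ mincut takes $\widetilde\Theta(n^{3/2})$ queries on dense simple unweighted graphs. These results do not cover general weights or hypergraphs. Liu and Zhang (2026) remove the rank from the size of hypergraph sparsifiers, but the factor $\varepsilon^{-2}$ remains.

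In streaming, Ding et al. (2024) approximate graph mincut in $\widetilde O(n/\varepsilon)$ space, which is less than a sparsifier needs. They rely on a graph having polynomially many near-minimum cuts. This fails for $s$-$t$ cuts, and for hypergraphs of unbounded rank.

Several of our ingredients have classical precedents. Karger and Levine (2002) sample in residual graphs. Carmon et al. (2023) obtain a $d/\varepsilon$ term in the sample complexity of $d$-dimensional convex optimization from the nonnegativity of residuals. There the residuals are taken at the true minimizer and appear only in the analysis. Our add-one identity is of the type used in the sampling lemma of Gärtner and Welzl (2001). Stable cuts are a variant of fair cuts (Li et al., 2023; Li and Li, 2024). We combine them with isolating cuts (Li and Panigrahi, 2020; Chekuri and Quanrud, 2021; Mukhopadhyay and Nanongkai, 2021).

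## 2 Preliminaries

### 2.1 Notation

A hypergraph $H=(V,E,w)$ has $n\ge2$ vertices and nonnegative integer weights. Its total weight is at most a known number $W\ge1$. Hyperedges may repeat, and those of weight zero or size one are ignored. Auxiliary graphs may have real weights. We write $b(S)=\sum_{v\in S}b_v$ and $a_+=\max\{a,0\}$, and we call $[-1,1]^V$ *the cube*.

The parameters $\delta,\zeta\in(0,1)$ are a relative and an additive accuracy. For a sufficiently large absolute constant $c$, put
$$\Lambda=c\log\frac{2mnW}{\delta\zeta},\qquad \eta=e^{-\Lambda}.$$
The notation $\widetilde O$ hides factors polylogarithmic in $m,n,W$ and the inverse accuracies. "With high probability" means with probability $1-O(1/n)$.

### 2.2 Energy, Total Variation and Cuts

Let $\Delta_e(y)=\max_{u,v\in e}|y_u-y_v|$. The *energy* and the *total variation* are
$$Q_H(y)=\sum_e w_e\Delta_e(y)^2,\qquad \mathrm{TV}_H(y)=\sum_e w_e\Delta_e(y).$$
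At $y=1_S$, both equal the cut value $Q_H(S)$, which is symmetric and submodular in $S$. On the cube,
$$\mathrm{TV}_H(y)=\int_{-1}^1Q_H(\{v:y_v>\theta\})\,d\theta.\tag{1}$$
For $\theta$ uniform in $(0,1)$, let $y^\theta_v=\lceil y_v-\theta\rceil$. This rounding is unbiased and monotone. Hence, for every integer vector $\chi$,
$$\mathbb E\,y^\theta=y,\qquad \mathbb E\,\Delta_e(y^\theta+\chi)=\Delta_e(y+\chi).\tag{2}$$

A connected graph $G$ with Laplacian $L_G$ has $Q_G(y)=y^\top L_Gy$. Its effective resistances $R_{uv}=(1_u-1_v)^\top L_G^+(1_u-1_v)$ satisfy $(y_u-y_v)^2\le R_{uv}Q_G(y)$.

### 2.3 Quantum Computing and Speedup

The input is a list of $m$ entries. A query, made in superposition, returns the vertex set and weight at a given position. All other computation is free. For graphs, this oracle can be simulated with adjacency lists once the $n$ degrees have been read. For one reduction, we allow an entry to hold up to $n$ hyperedges, so we assume only that $|E|\le mn$.

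A family $(a_e)_{e\in E}$ is *local* if $a_e$ is determined by the position and content of the entry holding $e$, together with classical data already known to the algorithm. A local family can be evaluated coherently with $O(1)$ queries.

**Lemma 2.1** (Sampling). *Let $p_e$ be local probabilities whose sum is at most a known $k\ge1$. With $\widetilde O(\sqrt{mk})$ queries, one can list a random set $X\sim p$ that contains each $e$ independently with probability $p_e$.*

*Proof.* Fix the random numbers in advance. Repeated Grover search finds the $O(k+\Lambda)$ entries that hold a selected hyperedge. ∎

**Theorem 2.2** (Mean Estimation, Theorem 3.3 in Cornelissen et al., 2022). *Let $Z\in\mathbb R^d$ be a random vector with $\|Z\|_2\le1$ and $\mathbb E\|Z\|_2\le\mu$, where $\mu\le1$ is known. From $\widetilde O(k\log d)$ coherent samples, one can estimate $\mathbb EZ$ to $\ell_\infty$-error $\sqrt\mu/k$.*

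Each subroutine is amplified to failure probability $\eta$ and stopped at its query budget. We analyze the process in which every failed output is replaced by a correct one. Over $\operatorname{poly}(\Lambda)$ calls, this process differs from the real one with probability at most $\eta\operatorname{poly}(\Lambda)$.

## 3 Quantum Algorithm for Upper Models

In this section, we define the objectives and their tangents. We then turn any local choice of tangents into an upper model.

**Definition 3.1** (Objective). Let $K$ be a known nonempty compact convex subset of the cube, and let $\psi$ be a known continuous convex function on $K$. An *objective* is a function $F=\psi+\sum_eh_e$ of one of two types.

- *Energy type:* $h_e(y)=w_e\Delta_e(y)^2$. We then write $N$ for $Q$.
- *Cut type:* $h_e(y)=w_e\big(\Delta_e(y+\chi)-\Delta_e(\chi)+\kappa\Delta_e(y)\big)$, for known $\chi\in\{0,1\}^V$ and $\kappa\in[0,1]$. We then write $N$ for $\mathrm{TV}$.

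Taking $\chi=0$ and $\kappa=0$ gives $F=\psi+\mathrm{TV}_H$.

**Definition 3.2** (Tangent Rule). A *tangent* of $h_e$ is an affine function $\ell_e(y)=\langle b_e,y\rangle-\tau_e$ such that $\ell_e\le h_e$ on $\mathbb R^V$, with equality somewhere in the cube. Its *residual* is $\rho_e=h_e-\ell_e$, so $\tau_e=\rho_e(0)\ge0$. A *tangent rule* is a local family of tangents.

We write $\ell,b,\tau,\rho$ for the sums over all hyperedges. Given probabilities $p_e$, we write $\rho_X=\sum_{e\in X}\rho_e/p_e$.

**Algorithm 1.** $\mathsf{QModel}$, given a tangent rule.

1. Compute a graph $G$ and leverage score overestimates $z_e$ (Proposition A.7).
2. Compute $\bar\tau$ with $\tau<\bar\tau\le(1+\delta)\tau+\zeta$ (Corollary A.5).
3. Compute an estimate $\tilde b$ of $b$ and a graph $G'$ that bounds its error (Proposition B.3).
4. Return
$$p_e=\min\Big\{1,\ \frac{\Lambda^3}{\delta}\Big(z_e+\frac{n\tau_e}{\bar\tau}\Big)+\frac1{mn}\Big\},$$
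$$A(y)=\psi(y)+\langle\tilde b,y\rangle-\bar\tau+\delta N_{G'}(y)+16\delta N_G(y)+18(\delta\bar\tau+\zeta).$$

**Theorem 3.3** (Quantum Upper Model). *Let $\delta\le1/200$ and $C=800$. Algorithm 1 uses $\widetilde O(\sqrt{mn/\delta})$ queries. Unless a subroutine fails, it returns an explicit convex function $A$ and local probabilities with $\sum_ep_e=\widetilde O(n/\delta)$ such that:*

*(a) $A\le F-\rho/2+200(\delta N_H+\zeta)$ on $K$;*

*(b) with probability at least $1-2\eta$ over $X\sim p$, the model $F_X:=A+C\rho_X$ satisfies $F_X\ge F$ on all of $K$.*

The proof is in Appendix B.

## 4 Quantum Hypergraph Minimization

We now improve the tangent rule. Fix $A$ and $p$. For every $X\subseteq E$, let $y_X$ minimize $F_X$ on $K$. Each $h_e$ is finite and convex on $\mathbb R^V$, so the sum rule for subdifferentials applies. It gives tangents $\ell_{e,X}$ of $h_e$ at $y_X$, for $e\in X$, such that
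$$A(y)+C\sum_{e\in X}\frac{\ell_{e,X}(y)-\ell_e(y)}{p_e}\ \ge\ F_X(y_X)\qquad\text{for all }y\in K.\tag{3}$$
We choose $y_X$ and these tangents by a fixed deterministic procedure. It sees only the known data and the members of $X$, sorted by position. In particular, it does not know which member of $X$ was added last.

**Algorithm 2.** $\mathsf{QMinimize}$.

1. Let $\ell_e$ be a fixed tangent of $h_e$ at $0$.
2. Repeat $\lceil2C\Lambda\rceil+1$ times:
   - Compute $(A,p)$ by $\mathsf{QModel}$ and list $X\sim p$.
   - Record the pair $(y_X,F_X(y_X))$.
   - Replace the rule by $\ell'_e:=\ell_{e,X\cup\{e\}}$, for all $e\in E$.
3. Run steps 1 and 2 independently $\lceil2\Lambda\rceil$ times, and return the recorded pair of least value.

The new rule is local, because $X$ has been listed and $\ell_e,p_e$ are local. Evaluating it therefore costs $O(1)$ queries in every round.

**Theorem 4.1** (Quantum Hypergraph Minimization). *Let $y^*$ be any minimizer of an objective $F$ on $K$. There is a quantum algorithm that makes $\widetilde O(\sqrt{mn/\delta})$ queries and outputs $\hat y\in K$ and $\hat v\in\mathbb R$ such that, with probability at least $1-\zeta/(nW)$,*
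$$F(\hat y)\le\hat v\le F(y^*)+\delta N_H(y^*)+\zeta.$$

The proof is in Appendix C.

**Remark 4.2.** Let $\psi=0$, and let $K$ fix the labels of some vertices. Theorem 4.1 then extends the labels with energy or total variation at most $1+\delta$ times the optimum, plus $\zeta$.

**Remark 4.3.** Evaluating a tangent requires solving convex programs with $\widetilde O(n/\delta)$ terms in superposition. This is why our query bound is not a time bound.

## 5 Applications

Fix disjoint sets $V_1,V_0\subseteq V$, and call $S$ *feasible* if $V_1\subseteq S\subseteq V\setminus V_0$. The distance $d(S,S')=\mathrm{TV}_H(1_S-1_{S'})$ obeys the triangle inequality, and $d(S,S')\le Q_H(S)+Q_H(S')$. Throughout, $\varepsilon\in(0,1)$.

**Definition 5.1** (Stable Cut). A feasible set $S$ is *$\varepsilon$-stable* if $Q_H(S)\le Q_H(S')+\varepsilon(d(S,S')+1)$ for every feasible $S'$.

The error allowed against $S'$ scales with the change from $S$ to $S'$, even when $Q_H(S)$ is much larger.

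**Theorem 5.2** (Quantum Stable Cut). *An $\varepsilon$-stable cut can be found with probability at least $1-n^{-2}$ using $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries.*

**$s$-$t$ mincut.** One stable cut solves this problem.

**Corollary 5.3** (Quantum Hypergraph $s$-$t$ Mincut). *A $(1+\varepsilon)$-approximate $s$-$t$ mincut can be found with high probability using $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries.*

**Mincut.** Here we use polylogarithmically many stable cuts.

**Corollary 5.4** (Quantum Hypergraph Mincut). *A $(1+\varepsilon)$-approximate mincut can be found with high probability using $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries.*

**Optimality.** Since $m$ queries always suffice, the next theorem settles both problems up to polylogarithmic factors.

**Theorem 5.5** (Lower Bound). *Let $n$ be sufficiently large, $m\ge3n$ and $\varepsilon\le1/200$. Finding a $(1+\varepsilon)$-approximate mincut or $s$-$t$ mincut with probability $2/3$ requires $\Omega(\min\{m,\sqrt{mn/\varepsilon}\})$ quantum queries, even for rank two and $W=\operatorname{poly}(m)$. For each fixed $r\ge2$, the bound also holds for rank-$r$ hypergraphs without repeated hyperedges when $m\le c_rn^r$, for a constant $c_r>0$.*

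The proofs are in Appendix D.

## 6 Conclusion and Future Works

Approximate mincut and $s$-$t$ mincut have quantum query complexity $\widetilde\Theta(\min\{m,\sqrt{mn/\varepsilon}\})$, so at high precision they are strictly easier than sparsification. Three questions remain.

- Can the running time match the query bound, at least for graphs?
- What is the optimal dependence on $\varepsilon$ for energy minimization? Theorem 5.5 concerns cuts only.
- Can the $s$-$t$ mincuts of all pairs be approximated together within the same query bound?

## A Useful Tools and Subroutines

**Lemma A.1** (Lower Tail). *Let $a_e\ge0$, and suppose that $a_e/p_e\le\beta$ whenever $p_e<1$. With probability at least $1-e^{-u}$ over $X\sim p$,*
$$\sum_ea_e\le2\sum_{e\in X}a_e/p_e+2\beta u.$$

*Proof.* Discard the terms with $p_e=1$. Let $Z$ be the sampled sum and $\mu$ its mean. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-Z/\beta}\le e^{-\mu/(2\beta)}$. Apply Markov's inequality. ∎

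**Lemma A.2** (Dual Sudakov, Pajor and Tomczak-Jaegermann, 1986). *Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ and $\omega$ a standard Gaussian vector. The Euclidean unit ball can be covered by $\exp\big(O((\mathbb E\|\omega\|/\beta)^2)\big)$ sets of $\|\cdot\|$-diameter at most $\beta$.*

**Lemma A.3** (Congestion Approximator, Räcke, 2002). *Every connected weighted graph $G$ has a family $\mathcal D$ of at most $2n$ nonempty proper vertex sets with the following property. If $b(V)=0$ and $|b(D)|\le Q_G(D)$ for all $D\in\mathcal D$, then $|b(S)|\le\alpha Q_G(S)$ for all $S$, where $\alpha=\operatorname{polylog}(n)$.*

The next proposition is a vector form of the summation method of van Apeldoorn et al. (2024).

**Proposition A.4** (Vector Sums). *Let $a_e$ be local vectors of dimension $\operatorname{poly}(n)$, with $\sum_e\|a_e\|_2\le B$ for a known $B>0$. For $q\ge1$, their sum can be estimated to $\ell_\infty$-error $B/q$ with $\widetilde O(\sqrt{mq})$ queries.*

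*Proof.* If $q\ge m$, read the list. Otherwise, add up the vectors within each entry. At most $q$ entries have norm above $B/q$. Find them by Grover search and sum them exactly.

Let $Z$ be $q/B$ times the vector of a uniformly random entry, with the found entries set to zero. Then $\|Z\|_2\le1$ and $\mathbb E\|Z\|_2\le q/m$. Theorem 2.2 with $k=\sqrt{mq}$ estimates $\mathbb EZ$ to error $1/m$. Multiply by $mB/q$. ∎

**Corollary A.5** (Relative Sums). *Consider $k\le\operatorname{poly}(n)$ local families of nonnegative numbers with sums $\sigma_i\le32W$. With $\widetilde O(\sqrt{mk/\delta})$ queries, one can find $B_i\in(\sigma_i,(1+\delta)\sigma_i+\zeta]$ for all $i$.*

*Proof.* Start with $B_i=33W$. Dividing the $i$th family by $B_i$ gives vectors whose $\ell_1$-norms sum to at most $k$. Proposition A.4 with $q=4k/\delta$ estimates each $\sigma_i$ within $\delta B_i/4$. Adding $(\delta B_i+\zeta)/4$ gives a new bound in $(\sigma_i,\ \sigma_i+\delta B_i/2+\zeta/4]$. Each repetition at least halves the excess of $B_i$ over $(1+\delta)\sigma_i+\zeta/2$, so $O(\Lambda)$ repetitions suffice. ∎

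A *local graph* $\Gamma$ is a sum over $e\in E$ of locally determined graphs on $e$, each of total weight at most $2w_e$. We approximate it by the regularization scheme of Kapralov et al. (2014).

**Proposition A.6** (Coarse Approximation). *Given a local graph $\Gamma$, one can compute with $\widetilde O(\sqrt{mn})$ queries a connected graph $G$ such that*
$$\tfrac13L_\Gamma\preceq L_G\preceq L_\Gamma+\tfrac{\zeta}{2n}I.$$

*Proof.* Let $\Pi=I-\mathbf1\mathbf1^\top/n$ and $L_\gamma=L_\Gamma+\gamma\Pi$. We maintain a Laplacian $M$ with $L_\gamma/3\preceq M\preceq L_\gamma$, halving $\gamma$ until $\gamma\le\zeta/(2n)$. For $\gamma=4W$, take $M=\gamma\Pi$.

After halving, $L_\gamma/3\preceq M\preceq2L_\gamma$. Let $L_e$ be the Laplacian contributed by $e$. The local numbers $\sigma_e=2\operatorname{Tr}(M^+L_e)$ are at least $\operatorname{Tr}(L_\gamma^+L_e)$ and sum to at most $6n$. Sample with $p_e=\min\{1,24\Lambda\sigma_e\}$. By the matrix Chernoff bound (Tropp, 2012), $\gamma\Pi+\sum_{e\in X}L_e/p_e$ lies between $L_\gamma/2$ and $3L_\gamma/2$, except with probability $2ne^{-2\Lambda}$. Multiplying it by $2/3$ restores the invariant. ∎

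We now run the iteration of Jambulapati et al. (2023), with a query count independent of the rank.

**Proposition A.7** (Overestimates). *With $\widetilde O(\sqrt{mn})$ queries, one can compute a connected graph $G$ such that $Q_G\le Q_H+\zeta$ and $\mathrm{TV}_G\le\mathrm{TV}_H+\zeta$ on the cube, and the local numbers*
$$z_e=w_eR_e,\qquad R_e=\max_{u,v\in e}R_{uv},$$
*sum to at most a known $\nu=O(n\log^2n)$. The resistances are those of $G$.*

*Proof.* Let $J=\lceil2\log_2n\rceil$, and let $c^1_e$ be the uniform distribution on the pairs in $e$. In round $j\le J$, let $\Gamma_j$ have the weights $w_ec^j_{e,uv}$. Let $G_j$ be its approximation from Proposition A.6, with resistances $R^j$. Put
$$Z_e^j=\sum_{\{u,v\}\subseteq e}c^j_{e,uv}R^j_{uv},\qquad c^{j+1}_{e,uv}=c^j_{e,uv}R^j_{uv}/Z^j_e.$$
These families are local, and $\sum_ew_eZ^j_e=\operatorname{Tr}(L_{G_j}^+L_{\Gamma_j})\le3n$.

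For each pair in $e$, we have $1\ge c^{J+1}_{e,uv}\ge n^{-2}\prod_j(R^j_{uv}/Z^j_e)$. Hence $R^j_{uv}\le2Z^j_e$ for some $j$. Let $G$ be the average of the $G_j$. Then $R_{uv}\le J\min_jR^j_{uv}$, so $R_e\le2J\sum_jZ^j_e$ and $\sum_ez_e\le6J^2n$.

Finally, $Q_{\Gamma_j}\le Q_H$ gives $Q_G\le Q_H+\zeta/2$ on the cube. The bound on $\mathrm{TV}_G$ follows from (1). ∎

## B Proof of Theorem 3.3

We first record some properties of tangents. Since $\ell_e(xy)\le h_e(xy)$ for all real $x$,
$$\text{cut type:}\quad|\langle b_e,y\rangle|\le2w_e\Delta_e(y),\qquad|\rho_e(y)-\rho_e(y')|\le4w_e\Delta_e(y-y');\tag{4}$$
$$\text{energy type:}\quad|\langle b_e,y\rangle|\le2\sqrt{\tau_eh_e(y)},\qquad\big|\sqrt{h_e}-\sqrt{\tau_e}\big|\le\sqrt{\rho_e}\le\sqrt{h_e}+\sqrt{\tau_e}.\tag{5}$$
In both types, $b_e$ is supported on $e$ and sums to zero. Evaluating (5) at a point of tangency shows that $\tau_e\le4w_e$ in the energy type. It follows in both types that $\rho_e$ is $16w_e$-Lipschitz in $\ell_\infty$ on the cube, where $0\le\rho_e\le32w_e$. Moreover, (4) and (5) give
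$$\tau\le2\rho(y)+4N_H(y)\qquad\text{for all }y.\tag{6}$$

The next lemma is a one-sided sampling bound with linear dependence on $1/\delta$. It uses the resistance seminorm, as in Lee (2023), and resembles the optimistic rates of Srebro et al. (2010).

**Lemma B.1.** *Let $Y$ be a subset of the cube containing $0$. Let $g_e:Y\to\mathbb R_{\ge0}$ satisfy $g_e(0)=0$ and $|g_e(y)-g_e(y')|\le\sqrt{w_e}\,\Delta_e(y-y')$. Suppose that $p_e\ge\min\{1,\Lambda^3z_e/\delta\}$. With probability at least $1-\eta$, every $y\in Y$ satisfies*
$$\sum_eg_e(y)^2\le96\sum_{e\in X}\frac{g_e(y)^2}{p_e}+\delta Q_G(y)+\zeta.$$

*Proof.* Let $\|y\|_*=\max_{u\ne v}|y_u-y_v|/\sqrt{R_{uv}}$ and $\phi_e=g_e/\sqrt{z_e}$. Each $\phi_e$ is $1$-Lipschitz for $\|\cdot\|_*$, and $\phi_e(y)\le\|y\|_*\le\sqrt{Q_G(y)}$.

Fix $B>0$, and put $Y_B=\{y\in Y:Q_G(y)\le B\}$. Let $\beta_j=2^{-j}\sqrt B$ for $1\le j\le J=\lceil\Lambda\rceil$. The quantity $\|L_G^{+/2}\omega\|_*$ is a maximum of at most $n^2$ standard Gaussians, so its mean is $O(\sqrt{\log n})$. By Lemma A.2, $Y_B$ contains a $\beta_j$-net for $\|\cdot\|_*$ of size $\exp(O(4^j\log n))$.

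For each net point $y'$, apply Lemma A.1 with $a_e=z_e1[\phi_e(y')\ge2\beta_j]$, $\beta=\delta/\Lambda^3$ and $u=O(4^j\Lambda)$. Take a union bound, and compare each $y$ with a nearest net point. Except with probability $e^{-2\Lambda}$, every $y\in Y_B$ satisfies
$$\sum_ez_e1[\phi_e(y)\ge3\beta_j]\le2\sum_{e\in X}\frac{z_e}{p_e}1[\phi_e(y)\ge\beta_j]+O(4^j\delta/\Lambda^2).\tag{7}$$
For every number $\phi\in[0,\sqrt B]$,
$$\phi^2\le9\beta_J^2+36\sum_j\beta_j^21[\phi\ge3\beta_j],\qquad\sum_j\beta_j^21[\phi\ge\beta_j]\le\tfrac43\phi^2.$$
Multiply (7) by $36\beta_j^2$ and sum over $j$. This gives
$$\sum_eg_e(y)^2\le96\sum_{e\in X}\frac{g_e(y)^2}{p_e}+9\cdot4^{-J}B\nu+O(\delta B/\Lambda).$$
By the choice of $\Lambda$, the last two terms total at most $\delta B/2$.

Take a union bound over $j$ and over $B=2^i\zeta$ with $0\le i\le\Lambda$. Since $Q_G\le4W+1$ on the cube, each $y\in Y$ lies in some such $Y_B$ with $B\le\max\{\zeta,2Q_G(y)\}$. ∎

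**Proposition B.2** (Residual Sampling). *Let $p$ be as in Algorithm 1. With probability at least $1-2\eta$, on the whole cube,*
$$\rho\le C\rho_X+16(\delta N_G+\delta\bar\tau+\zeta).$$

*Proof.* We first treat the truncated residuals $a_e(y)=\min\{\rho_e(y),\tau_e\}$. If $p_e<1$, then $a_e(y)/p_e\le\delta\bar\tau/(n\Lambda^3)$. Apply Lemma A.1 with $u=3n\Lambda$ at each point of a grid of mesh $\eta$, which has at most $e^{2n\Lambda}$ points. Moving to a nearest grid point changes both sides by $O(\eta Wmn)$. Hence, with probability at least $1-\eta$, on the whole cube,
$$\sum_e\min\{\rho_e,\tau_e\}\le2\rho_X+\delta\bar\tau+\zeta.\tag{8}$$

In the energy type, let $Y$ be the cube and $g_e=(\sqrt{h_e}-\sqrt{\tau_e})_+$. These satisfy the hypotheses of Lemma B.1 directly. In the cut type, let $Y=\{-1,0,1\}^V$ and $g_e=\frac12(\sqrt{\rho_e}-\sqrt{\tau_e})_+$. The hypotheses hold here too, because (4) and the integrality of $\Delta_e(y-y')$ give
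$$|g_e(y)-g_e(y')|\le\sqrt{w_e\Delta_e(y-y')}\le\sqrt{w_e}\,\Delta_e(y-y').$$

In both types, $g_e^2\le\rho_e$ and $\sqrt{\rho_e}\le2\sqrt{\tau_e}+2g_e$. Therefore $\rho_e\le8\min\{\rho_e,\tau_e\}+8g_e^2$. By (8) and Lemma B.1,
$$\rho\le784\rho_X+8\delta Q_G+8\delta\bar\tau+16\zeta\qquad\text{on }Y.$$
This settles the energy type. In the cut type, $Q_G\le2\,\mathrm{TV}_G$ on $Y$, so the claim holds on $Y$. By (2), each $\rho_e(y)$ and $\mathrm{TV}_G(y)$ is the expectation of its value at $y^\theta\in Y$. The claim therefore extends to the cube. ∎

**Proposition B.3** (Tangent Estimation). *Given $G$ and $\bar\tau$, one can compute with $\widetilde O(\sqrt{mn/\delta})$ queries a vector $\tilde b$ and a graph $G'$ such that, on the cube,*
$$N_{G'}\le2N_H+\zeta,\qquad|\langle\tilde b-b,y\rangle|\le\delta N_{G'}(y)+\delta\bar\tau.$$

*Proof.* *Energy type.* Take $G'=G$ and $a_e=L_G^{+/2}b_e$. By (5) and $h_e\le z_eQ_G$, we have $\|a_e\|_2\le2\sqrt{\tau_ez_e}$. Thus $\sum_e\|a_e\|_2\le2\sqrt{\bar\tau\nu}$. Proposition A.4 with $q=2\sqrt{n\nu}/\delta$ gives an estimate $\tilde a$ of $\sum_ea_e$ with $\ell_2$-error at most $\delta\sqrt{\bar\tau}$. For $\tilde b=L_G^{1/2}\tilde a$,
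$$|\langle\tilde b-b,y\rangle|\le\delta\sqrt{\bar\tau\,Q_G(y)}\le\delta Q_G(y)+\delta\bar\tau.$$

*Cut type.* By (4), the positive part $b_e^+$ has mass at most $2w_e$. The negative part $b_e^-$ has the same mass. For $b_e\ne0$, write
$$b_e=\sum_{u,v\in e}c_{e,uv}(1_u-1_v),\qquad c_{e,uv}=b_e^+(u)\,b_e^-(v)/\|b_e^+\|_1.$$
The weights $c_{e,uv}$ define a local graph $\Gamma$, and $\sum_e|b_e(S)|\le Q_\Gamma(S)\le2Q_H(S)$ for all $S$. Let $G'$ be its approximation from Proposition A.6. By (1), $\mathrm{TV}_{G'}\le2\,\mathrm{TV}_H+\zeta$ on the cube.

Take the family $\mathcal D$ of Lemma A.3 for $G'$, and put $a_e=(b_e(D)/Q_{G'}(D))_{D\in\mathcal D}$. Then $\sum_e\|a_e\|_1\le6n$. Proposition A.4 with $q=12n\alpha/\delta$ estimates every $b(D)/Q_{G'}(D)$ within $\delta/(2\alpha)$. Choose any $\tilde b$ of sum zero that fits all the estimates to this accuracy. One exists, since $b$ does.

Lemma A.3 now gives $|(\tilde b-b)(S)|\le\delta Q_{G'}(S)$ for all $S$. Integrating over level sets gives $|\langle\tilde b-b,y\rangle|\le\delta\,\mathrm{TV}_{G'}(y)$. ∎

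*Proof of Theorem 3.3.* The query bound follows from the cited subroutines, and $\sum_ep_e\le\Lambda^3(\nu+n)/\delta+1$.

Proposition B.3 and $\bar\tau-\tau\le\delta\bar\tau+\zeta$ give
$$A\ge\psi+\ell+16(\delta N_G+\delta\bar\tau+\zeta).$$
Since $F=\psi+\ell+\rho$, Proposition B.2 implies (b).

In the other direction,
$$A\le\psi+\ell+2\delta N_{G'}+16\delta N_G+19\delta\bar\tau+18\zeta.$$
By (6), $\bar\tau\le4\rho+8N_H+\zeta$ at every point. Hence $A\le F-(1-76\delta)\rho+172\delta N_H+55\zeta$, which implies (a). ∎

## C Proof of Theorem 4.1

Assume that $\delta\le1/200$, and put $\xi=200(\delta N_H(y^*)+\zeta)$.

**Lemma C.1** (Contraction). *In one round of Algorithm 2, condition on everything before the choice of $X$. The residual $\rho'$ of the new rule satisfies*
$$\mathbb E\,\rho'(y^*)\le\Big(1-\frac1{2C}\Big)\rho(y^*)+\frac{2\xi}C.$$

*Proof.* For $e\in X$, put $a(e,X)=h_e(y^*)-\ell_{e,X}(y^*)\in[0,32w_e]$. Let $D_X=\sum_{e\in X}a(e,X)/p_e$. By independence, $X\cup\{e\}$ is distributed as $X$ conditioned on $e\in X$. This gives the add-one identity
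$$\mathbb E\,\rho'(y^*)=\sum_e\mathbb E\,a(e,X\cup\{e\})=\mathbb E\,D_X.\tag{9}$$

At $y=y^*$, the left side of (3) equals $F_X(y^*)-CD_X$. On the event of Theorem 3.3(b), its right side is at least $F(y_X)\ge F(y^*)$. On that event, Theorem 3.3(a) gives
$$CD_X\le F_X(y^*)-F(y^*)\le C\rho_X(y^*)-\tfrac12\rho(y^*)+\xi.$$
Outside the event, $CD_X$ exceeds the last expression by at most $32CWmn+16W$, because $p_e\ge1/(mn)$. This case has probability at most $2\eta$, so it adds at most $\zeta\le\xi$ to the expectation.

Since $\mathbb E\rho_X(y^*)=\rho(y^*)$, we obtain $C\,\mathbb ED_X\le(C-\frac12)\rho(y^*)+2\xi$. Now apply (9). ∎

*Proof of Theorem 4.1.* Initially $\rho(y^*)\le32W$. By Lemma C.1, the rule used in the last round of a run has $\mathbb E\rho(y^*)\le32W\eta+4\xi\le5\xi$. By Markov's inequality, the last sample has $\rho_X(y^*)\le10\xi$ with probability at least $1/2$. In that case, Theorem 3.3(a) gives
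$$F_X(y_X)\le F_X(y^*)\le F(y^*)+(10C+1)\xi.$$
Except with probability $\eta$, this happens in some run.

Except with probability $\eta\operatorname{poly}(\Lambda)$, no subroutine fails and every model dominates $F$. Then every recorded pair satisfies $F(y_X)\le F_X(y_X)$. Rescaling $\delta$ and $\zeta$ by an absolute constant gives the stated guarantee.

There are $O(\Lambda^2)$ rounds. Each costs $\widetilde O(\sqrt{mn/\delta})$ queries, by Theorem 3.3 and Lemma 2.1. ∎

## D Proofs for Section 5

We abbreviate $Q=Q_H$.

*Proof of Theorem 5.2.* Set $\zeta=\varepsilon/(5n^2)$, $J=\lceil\log_2(W/\zeta)\rceil$, $\delta=\varepsilon/(2J)$ and $\kappa_j=2j\delta$. For feasible $S$, define
$$\Phi_j(S)=\max_{S'\text{ feasible}}\big[Q(S)-Q(S')-\kappa_jd(S,S')\big]\in[0,W].$$
Start with $S_0=V_1$. Given $S_{j-1}$, let $f(S)=Q(S)+\kappa_jd(S,S_{j-1})$, and let $S^*$ be a feasible minimizer of $f$.

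Consider the cut-type objective with $\chi=1_{S_{j-1}}$, $\kappa=\kappa_j$, $\psi=0$ and
$$K=\{x-\chi:\ x\in[0,1]^V,\ x|_{V_1}=1,\ x|_{V_0}=0\}.$$
Its value at $1_S-\chi$ is $f(S)-Q(S_{j-1})$. By (2), $y^*=1_{S^*}-\chi$ minimizes it on $K$. Apply Theorem 4.1, and round the output by (2) to a feasible set $S_j$. If the call succeeds, then over the rounding,
$$\mathbb Ef(S_j)\le f(S^*)+\delta\,d(S^*,S_{j-1})+\zeta.$$

The triangle inequality gives $\Phi_j(S_j)\le f(S_j)-f(S^*)$. Also, $f(S^*)\le f(S_{j-1})=Q(S_{j-1})$ gives
$$\Phi_{j-1}(S_{j-1})\ge(\kappa_j-\kappa_{j-1})\,d(S^*,S_{j-1})=2\delta\,d(S^*,S_{j-1}).$$
A failed call adds at most $\zeta$ to $\mathbb E\Phi_j(S_j)$. Therefore
$$\mathbb E\Phi_j(S_j)\le\tfrac12\mathbb E\Phi_{j-1}(S_{j-1})+2\zeta,$$
and so $\mathbb E\Phi_J(S_J)\le5\zeta$. By Markov's inequality, $\Phi_J(S_J)\le\varepsilon$ with probability at least $1-n^{-2}$. Since $\kappa_J=\varepsilon$, the set $S_J$ is then $\varepsilon$-stable. ∎

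For the corollaries, put $\bar Q=Q+\frac12$, $\varepsilon'=\varepsilon/(100\lceil\log_2n\rceil)$ and $\mu=(1+\varepsilon')/(1-\varepsilon')$. Rearranging shows that
$$Q(S)-Q(U)\le\varepsilon'\big(Q(S)+Q(U)+1\big)\quad\Longrightarrow\quad\bar Q(S)\le\mu\bar Q(U).\tag{10}$$
Let $\lambda$ be the optimum. Cut values are integers, so any admissible cut with $\bar Q(S)\le(1+\varepsilon/2)(\lambda+\frac12)$ is $(1+\varepsilon)$-approximate, also when $\lambda=0$.

*Proof of Corollary 5.3.* Find an $\varepsilon'$-stable cut $S$ for $V_1=\{s\}$ and $V_0=\{t\}$. Apply (10) with an optimal cut $U$. ∎

*Proof of Corollary 5.4.* Let $U$ be the smaller side of a mincut, and let $L=\lceil\log_2n\rceil$. Choose $k\in\{1,\dots,L\}$ uniformly, and put each vertex in a terminal set $T$ independently with probability $2^{-k}$. If $2^{k-1}\le|U|<2^k$, then with constant probability $|T|\ge2$ and $T\cap U$ is a single vertex $s$. Assume that this happens.

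*Step 1: disjoint regions.* Give the terminals distinct $L$-bit labels. For each bit, find an $\varepsilon'$-stable cut between the terminals with bit $1$ and those with bit $0$. For $v\in T$, let $P_v$ be the intersection of the $L$ sides containing $v$. These regions are disjoint, and each contains one terminal.

Let $S$ be one of the sides containing $s$. It is stable, because stability is preserved by complementing and exchanging $V_1$ with $V_0$. If $U'\cap T=\{s\}$, then $S\cup U'$ is feasible, and
$$d(S,S\cup U')=d(U'\cap S,U')\le Q(U'\cap S)+Q(U').$$
Submodularity and stability give
$$Q(U'\cap S)-Q(U')\le Q(S)-Q(S\cup U')\le\varepsilon'\big(Q(U'\cap S)+Q(U')+1\big).$$
Applying (10) once per bit yields $\bar Q(U\cap P_s)\le\mu^L\bar Q(U)$.

*Step 2: all regions at once.* Define $H'$ on $V\cup\{\bot\}$ as follows. For each $e$ and each region $P_v$ that it meets, include a hyperedge of weight $w_e$. This hyperedge is $e$ if $e\subseteq P_v$, and $(e\cap P_v)\cup\{\bot\}$ otherwise. Each entry of $H$ yields at most $n$ hyperedges, as Section 2.3 permits, and the total weight is at most $nW$. For $S\subseteq V$,
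$$Q_{H'}(S)=\sum_{v\in T}Q(S\cap P_v).$$
Find an $\varepsilon'$-stable cut $S$ of $H'$ for $V_1=T$ and $V_0=\{\bot\}$. Compare it with $(S\setminus P_s)\cup(U\cap P_s)$. Their values differ by $Q(S\cap P_s)-Q(U\cap P_s)$, and their distance in $H'$ is at most $Q(S\cap P_s)+Q(U\cap P_s)$. By (10),
$$\bar Q(S\cap P_s)\le\mu^{L+1}\bar Q(U).$$

*Step 3: selection.* Run $O(\log^2n)$ independent trials, skipping those with $|T|<2$. Collect all the sets $S\cap P_v$. They are $\widetilde O(n)$ nontrivial cuts, and with high probability one of them satisfies the last bound. Estimate all their values by Corollary A.5 with $\delta=\varepsilon'$ and $\zeta=\varepsilon'/2$, and return the cut with the least estimate. This loses at most one more factor $\mu$ in $\bar Q$, and $\mu^{L+2}\le1+\varepsilon/2$. The total cost is $\widetilde O(\sqrt{mn/\varepsilon})$ queries. ∎

For the lower bound, we use two known results.

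- **Adversary bound** (Ambainis, 2002). Relate yes-inputs to no-inputs so that related inputs differ in one position, and each input has at most one partner per position. If every yes-input has at least $a$ partners and every no-input has at least $a'$, then $\Omega(\sqrt{aa'})$ queries are needed.
- **Direct product theorem** (Theorem 1.1 in Lee and Roland, 2013). Solving $M$ instances of a partial function with joint success probability $0.8^{M/2}$ requires $\Omega(M)$ times the bounded-error query complexity of one instance.

*Proof of Theorem 5.5.* Use the vertices $s,t,v_1,\dots,v_M$, where $M=n-2$. Put
$$D=\lfloor m/M\rfloor-1,\qquad k=\min\{\lfloor1/(200\varepsilon)\rfloor,\lfloor D/2\rfloor\}.$$
Unused entries are *blank*, meaning that they have weight zero. It suffices to prove the bound $\Omega(\sqrt{mMk})$.

*$s$-$t$ mincut.* Take strings $x_1,\dots,x_M\in\{0,1\}^D$, each of Hamming weight $k-1$ or $k$. Give $v_i$ an edge to $t$ of weight $2k-1$, and $D$ edges to $s$ with weights $2x_{ij}$. The optimal cut puts $v_i$ with $s$ exactly when $|x_i|=k$, and each misplaced vertex costs one extra unit. The optimum is below $2kM$, so a $(1+\varepsilon)$-approximate cut misplaces at most $M/100$ vertices.

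Guess the misplaced set among its at most $2^{0.081M}$ possibilities. This determines all $M$ Hamming weights with probability at least $\frac232^{-0.081M}\ge0.8^{M/2}$. By the adversary bound, determining one of them takes $\Omega(\sqrt{kD})$ queries. The direct product theorem gives $\Omega(M\sqrt{kD})=\Omega(\sqrt{mMk})$.

*Mincut.* As in Lu et al. (2026), we add a competing cut of known value: the first entry is an edge $\{s,t\}$ of weight $2k-1$. For $i\le M$ and $j\le k$, the *token* $(i,j)$ is an edge $\{s,v_i\}$ of weight $2$. A yes-input holds every token once, in arbitrary positions. A no-input holds all tokens but one.

In a yes-input, the optimum is $2k-1$, and every cut that keeps $s$ and $t$ together has value at least $2k$. In a no-input, the optimum is $2k-2$, and every cut that separates them has value at least $2k-1$. So an approximate mincut separates $s$ from $t$ exactly on yes-inputs.

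Relate each yes-input to the $Mk$ inputs obtained by blanking a token. Each no-input then has $m-Mk\ge m/2$ partners. The adversary bound gives $\Omega(\sqrt{mMk})$.

*Removing repetitions.* Take $M=\lfloor n/2\rfloor$ instead. Replace $s$ by a set $Z\ni s$ of $n-M-1$ vertices, joined by a path with edge weights $4m$. No approximate optimum splits $Z$. Run either construction on the remaining $\Theta(m)$ entries.

Replace the edges $\{s,v_i\}$ and the blanks by distinct hyperedges $\{v_i\}\cup Z'$, with $Z'\subseteq Z$ and $|Z'|=r-1$. Fix them in advance, one for each position and one for each token. There are enough of them when $m\le c_rn^r$. Cuts that do not split $Z$ keep their values, so both arguments apply unchanged. ∎
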